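# A SQUARE ROOT LAW FOR ROBUSTNESS IN A NEIGHBORHOOD OF THE HIGH-DIMENSIONAL NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

Suppose that a fraction $\varepsilon$ of a normal sample in $R^k$ has been replaced by arbitrary values, which may depend on the sample. We ask how far an estimate of the mean can move, in Euclidean norm, when a fraction $\delta\le\varepsilon$ is then changed. Let $k\to\infty$ with $\Lambda\ge1$ observations per dimension. It is proved that every estimator with uniformly bounded error can be moved by a constant multiple of $\sqrt{\varepsilon\delta}/\log(2\Lambda\varepsilon/\delta)$. For small $\varepsilon$ and $\Lambda\ge C\varepsilon^{-2}$, the order $\sqrt{\varepsilon\delta}$ is attainable. For fixed small $\varepsilon$, the exponent $\frac12$ of $\delta$ can be improved if and only if $\Lambda$ is exponentially large in a power of $1/\delta$.

## 1. Introduction and motivation.

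Hampel (1971) distinguished robustness *at* a distribution from robustness *in a neighborhood* of it, and showed that both follow from continuity. The second notion is the one that concerns actual data. These already contain errors, and one would like a few more errors, or the correction of a few, to have little effect. Hampel left the quantitative side aside. The later theory, beginning with the influence curve (Hampel (1974)), suggests that changing a fraction $\delta$ of the data should move a good estimate by an amount proportional to $\delta$.

We examine this expectation for the mean of a $k$-dimensional normal distribution with identity covariance, asking for bounds that do not grow with $k$. At the model itself much is known. Functionals that are locally linear have gross-error sensitivity of order at least $\sqrt k$ (see He and Simpson (1993)). Nevertheless, minimum distance estimators, Tukey's median and several computable procedures have a bias under contamination that is free of the dimension (Donoho and Liu (1988); Chen, Gao and Ren (2018); Diakonikolas et al. (2019)).

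The closest earlier work is that of Iverson, Kamath, Mouzakis and Smith (2026). They study the effect of changing a fraction $\delta$ of an *uncontaminated* normal sample of size $n$. For estimators with the optimal error rate, they find that the best order is $\delta+\sqrt{\delta k/n}$, up to logarithms. Thus about $1/\delta$ observations per dimension give the expected proportionality at the model.

We show that the situation in a neighborhood is different. Let a fraction $\varepsilon\ge\delta$ of the sample be contaminated beforehand, and let $k\to\infty$ with $n/k=\Lambda\ge1$ fixed. Then no estimator whose error is bounded uniformly in the mean and the dimension has sensitivity smaller than
$$\frac{\sqrt{\varepsilon\delta}}{1000\log(2\Lambda\varepsilon/\delta)}$$
(Theorem 2). No equivariance, smoothness, efficiency or computability is assumed.

Two positive results complete the picture. In any model with Euclidean parameter, an estimator with small error under contamination can be modified to have a square root modulus of continuity in Prokhorov distance (Theorem 1). For the normal mean, with $\varepsilon$ small and $\Lambda\ge C\varepsilon^{-2}$, this gives the order $\sqrt{\varepsilon\delta}$. Under the same conditions, a logarithmic gain in $\Lambda$ does occur for gross errors (Theorem 3). So proportionality is eventually restored, up to a logarithm, but only with exponentially many observations per dimension.

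The lower bound uses a family of contaminated samples indexed by the vertices of a tree. Adjacent samples share almost all their observations, although the normal samples hidden in them have rather different means. Each sample looks alike in all directions of the tree, and this prevents an estimator from compensating for the difference.

## 2. Definition and some properties of the sensitivity.

Let $\Omega$ be a complete separable metric space. For $x\in\Omega^n$ let $P_x$ be the empirical distribution. Put
$$d(x,y)=n^{-1}\#\{i:x_i\ne y_i\},$$
and let $\pi(x,y)$ be the Prokhorov distance between $P_x$ and $P_y$. Then $\pi\le d$. An estimator is a Borel map $T:\Omega^n\to R^k$. On $R^k$ we always use the Euclidean norm.

In the normal model $\Omega=R^k$ and $\Phi_\theta=N(\theta,I)$ for $\theta\in R^k$, and $\Pr_\theta$ refers to a sample $X$ with law $\Phi_\theta^n$. The letters $C,c,\varepsilon_0$ denote positive absolute constants, not always the same.

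DEFINITION. For $0<\delta\le\varepsilon\le 1$, the *sensitivity of $T$ in the $\varepsilon$-neighborhood of $x$* is
$$s_T(x;\varepsilon,\delta)=\sup\{|T(y)-T(y')|:\ d(x,y)\le\varepsilon,\ d(x,y')\le\varepsilon,\ d(y,y')\le\delta\}.$$
With $\pi$ in place of $d$, so that rounding is also admitted, we write $s_T^\pi$.

This is a quantitative form of Hampel's condition (B), imposed on a whole neighborhood. Clearly $s_T\le s_T^\pi$. The sets on which these functions exceed a given number are analytic, hence universally measurable.

We use three standard facts. For the last two see Boucheron, Lugosi and Massart (2013), Chapters 6, 8 and 13.

(F1) Two samples $y,y'$ in a $d$-ball about $x$ can be joined within the ball by changing, one at a time, the coordinates in which they differ. It suffices to begin with those for which $y_i\ne x_i$.

(F2) (Marton (1986).) Let $P$ be a product law and $Q$ any law on $\Omega^n$, with relative entropy $D(Q\|P)$. They have a coupling with $E\,d\le\sqrt{D(Q\|P)/2n}$. In particular, the expected distance from a $P$-sample to a set of probability at least $\beta$ is at most $\sqrt{\log(1/\beta)/2n}$.

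(F3) Consider $n$ independent observations with law $P$ and a class of sets with Vapnik–Chervonenkis dimension $V$. Then $\sup_A|P_X(A)-P(A)|$ has mean at most $C\sqrt{V/n}$, and it exceeds its mean by $r$ with probability at most $e^{-2nr^2}$. Our classes are Boolean combinations of a fixed number of half-spaces, so measurability causes no difficulty.

## 3. From robustness at a model to robustness in a neighborhood.

The first lemma is a local relative of Minty's (1970) extension theorem for Hölder maps. Its proof follows the Markov chain method of Ball (1992).

LEMMA 1. *Let $(\mathscr N,\varrho)$ be a pseudometric space, let $t>0$, and let $f:\mathscr N\to R^k$ satisfy $|f(u)-f(v)|\le a$ whenever $\varrho(u,v)\le t$. Then there is a map $g$ with $|g-f|\le3a$ and*
$$|g(u)-g(v)|\le5a\sqrt{\varrho(u,v)/t}\qquad\text{whenever }\varrho(u,v)\le t.$$

PROOF. We may take $t=1$. By Tychonoff's theorem we may take $\mathscr N$ finite. Consider the convex constraints
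$$|g(u)-g(v)|^2\le17a^2\varrho(u,v)\quad(\varrho(u,v)\le1),\qquad |g(u)-f(u)|^2\le9a^2.$$
If they are inconsistent, separation gives weights $c_{uv}=c_{vu}\ge0$ and $m_u\ge0$ such that the weighted sum of the left sides exceeds that of the right sides by a fixed positive amount, for every $g$. Here pairs are unordered, and $c_{uv}=0$ if $\varrho(u,v)>1$.

For $\tau>0$ put $\mu_u=m_u+\tau+\sum_vc_{uv}\varrho(u,v)$. Run the chain which at $u$ either jumps to $v$ or stops, with probabilities proportional to $c_{uv}$ and $\mu_u$. Let $K(u,\cdot)$ be the law of the stopping place, and put $g=Kf$.

If $\Delta$ is the Laplacian matrix of the weights $c$, then $(\Delta+\mu)g=\mu f$, and $\mu K=\mu(\Delta+\mu)^{-1}\mu$ is symmetric. Hence
$$\sum_{\{u,v\}}c_{uv}|g(u)-g(v)|^2+\sum_u\mu_u|g(u)-f(u)|^2=\tfrac12\sum_{u,v}\mu_uK(u,v)|f(u)-f(v)|^2, \tag{1}$$
both sides being equal to $\sum_u\mu_u\langle f(u),f(u)-g(u)\rangle$.

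Let $l$ be the total $\varrho$-length of the path. At each step the expected length is at most the probability of stopping, so $El\le1$ from every starting point. Single jumps have length at most 1, so the Markov property gives $El^2\le3$.

The path splits into at most $2l+1$ pieces of length at most 1, and $E(2l+1)^2\le17$. The right side of (1) is therefore at most
$$\tfrac{17}2a^2\sum_u\mu_u=17a^2\sum_{\{u,v\}}c_{uv}\varrho(u,v)+\tfrac{17}2a^2\sum_u(m_u+\tau).$$
For small $\tau$ this is a contradiction. ∎

THEOREM 1. *For each $\theta$ in a subset of $R^k$ let a set $\mathscr E_\theta\subset\Omega^n$ be given. Suppose that a map $T_0$ satisfies $|T_0(y)-\theta|\le r$ whenever $\pi(x,y)\le3\varepsilon$ for some $x\in\mathscr E_\theta$. Then there is an estimator $T$ such that, for all $\theta$, $x\in\mathscr E_\theta$ and $\delta\le\varepsilon$,*
$$\sup_{y:\,\pi(x,y)\le\varepsilon}|T(y)-\theta|\le7r,\qquad s^\pi_T(x;\varepsilon,\delta)\le10r\sqrt{\delta/\varepsilon}.$$

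PROOF. Let $\mathscr N$ be the closed set of samples at $\pi$-distance at most $\varepsilon$ from $\bigcup\mathscr E_\theta$. Two of its points at distance at most $\varepsilon$ lie within $3\varepsilon$ of a common point of some $\mathscr E_\theta$. So Lemma 1 applies to $T_0$ with $t=\varepsilon$ and $a=2r$. The resulting map is continuous on $\mathscr N$. Put $T=0$ elsewhere. ∎

COROLLARY 1. *In the normal model let $\varepsilon\le\varepsilon_0$ and $n\ge Ck/\varepsilon^2$. There is an estimator $T$ such that for every $\theta$, with probability at least $1-e^{-c\varepsilon^2n}$, the following hold: $|T(y)-\theta|\le C\varepsilon$ whenever $\pi(X,y)\le\varepsilon$, and $s_T^\pi(X;\varepsilon,\delta)\le C\sqrt{\varepsilon\delta}$ for all $\delta\le\varepsilon$.*

PROOF. Let $\mathscr E_\theta$ consist of the $x$ with $|P_x(B)-\Phi_\theta(B)|\le\varepsilon$ for all half-spaces $B$. By (F3) it has the stated probability. If $x\in\mathscr E_\theta$ and $\pi(x,y)\le3\varepsilon$, then $|P_y(B)-\Phi_\theta(B)|\le6\varepsilon$ for all $B$. Let $T_0(y)$ be any parameter with this last property, when one exists. Since
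$$\sup_B|\Phi_\theta(B)-\Phi_{\theta'}(B)|=\Pr\{|N(0,1)|\le|\theta-\theta'|/2\}, \tag{2}$$
Theorem 1 applies with $r=C\varepsilon$. ∎

## 4. Samples indexed by a tree.

In this section and the next, $\Lambda\ge1$ and $0<\delta\le\varepsilon\le1$ are fixed. Put
$$\eta=\frac\varepsilon4,\quad\kappa=\frac\delta{2\varepsilon},\quad H=40\log\frac\Lambda\kappa,\quad b=\frac{\eta\sqrt\kappa}{4H},\quad h=\frac H{\sqrt\kappa},\quad L=\frac h\kappa .$$
Then $2bh=\eta/2$ and $b<\frac12<1<L$. From $H^4\le76e^{H/2}$ and $\Lambda/\kappa\ge2$ we obtain
$$96\,\Lambda L^4e^{-H}\le1. \tag{3}$$

We define a Markov chain whose state is either a level $l\ge0$ or "dead." Each step also produces a real *output*. To make a step, draw $\xi\sim N(b,1)$. A dead chain stays dead and outputs $\xi$. From level $l$, put $l^*=l-2b\xi$, draw an independent $g\sim N(0,1)$, and proceed as follows.

(a) If $l^*\ge0$, output $\xi$. Die with probability $\kappa$ if $\min(l,l^*)\le\eta$, and with probability $\kappa\eta$ otherwise. On survival move to $l^*$.

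(b) If $l^*<0$ and $\xi\le h$, then with probability $1-\kappa$ stay at $l$ and output $g$. With probability $\kappa$ die and output $g+\xi/\kappa$.

(c) If $l^*<0$ and $\xi>h$, output $\xi$ and die.

From every state the output has mean $b$. Case (b) requires $l<\eta/2$, and we call such levels *critical*. From all other states the output is exactly $N(b,1)$. The initial level $l_0$ is standard exponential.

LEMMA 2. (i) *On the event that the chain survives its first step, with output $o$, the triples $(l_0,o,l_1)$ and $(l_1,-o,l_0)$ have the same subprobability law.*

(ii) *The first step is fatal with probability at most $\delta/2$. The chain survives $r$ steps with probability at most $(1-\kappa\eta)^r$.*

(iii) *For each $r$, the probability that $l_0>\eta$ and the state after $r$ steps is critical is at most $2e^{-H}$.*

(iv) *Given any state, let $f$ be the density of $o-b$ with respect to $N(0,1)$. If $g_1,g_2$ are jointly standard normal with correlation $\rho$, then $Ef(g_1)f(g_2)\le\exp(4L^4\rho^2)$.*

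PROOF. (i) The map $(l,\xi)\mapsto(l^*,-\xi)$ is an involution preserving Lebesgue measure. With $\varphi$ the standard normal density,
$$e^{-l}\varphi(\xi-b)=e^{-l^*}\varphi(-\xi-b).$$
The survival probability in (a) is symmetric in $l,l^*$, so the assertion holds for case (a). On survival in (b), the level is unchanged and the output is symmetric and independent of it.

(ii) The probability $\kappa$ applies only if $l_0\le\eta$ or $0\le l^*\le\eta$. By the same involution each of these events has probability at most $\eta$. Case (c) has probability at most
$$E[2b\xi;\ \xi>h]\le4b/h\le\kappa\eta.$$
The total probability of death is thus at most $4\kappa\eta=\delta/2$. On the other hand, every step from a level is fatal with probability at least $\kappa\eta$.

(iii) By (i) the killed chain is reversible. So the probability in question is at most the largest probability, from a critical level, of ever exceeding $\eta$ alive. Put $\lambda=\sqrt\kappa/(2b)$ and
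$$V(l)=\cosh\big(\lambda(l-\eta/2)_+\big)\quad(l\in R),\qquad V(\text{dead})=0.$$
The function $V$ is nondecreasing, and $V(l+a)+V(l-a)\le2V(l)\cosh\lambda a$. In case (b), $V(l)=V(l^*)=1$. Hence from $l\le\eta$ the expected next value of $V$ is at most
$$(1-\kappa)EV(l-2b\xi)\le(1-\kappa)EV(l+2bg)\le(1-\kappa)e^{2\lambda^2b^2}V(l)\le V(l).$$
Optional stopping bounds the probability by $1/V(\eta)=1/\cosh H$.

(iv) The law of $o-b$ is the sum of a measure dominated by $N(0,1)$ and a subprobability mixture of laws $N(z,1)$ with $|z|\le L$. Accordingly, the coefficients of $f$ in the orthonormal Hermite basis are $a_j=a_j'+a_j''$, where $\sum a_j'^2\le1$ and $|a_j''|\le L^j/\sqrt{j!}$. Also $a_0=1$ and $a_1=0$. Using $e^s\le s+e^{s^2}$, we find
$$\sum_j a_j^2\rho^j\le1+2\rho^2+2\big(e^{L^2|\rho|}-1-L^2|\rho|\big)\le1+4\big(e^{L^4\rho^2}-1\big)\le e^{4L^4\rho^2}.\qquad∎$$

The next lemma says that a few such outputs cannot be noticed when they lie along an unknown direction. The Hermite calculation for a hidden direction is familiar; compare Diakonikolas, Kane and Stewart (2017).

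LEMMA 3. *Let $u$ be uniform on the unit sphere of $R^m$. Given $u$, let $W_1,\dots,W_n$ be independent, with densities $f_i(\langle u,\cdot\rangle)$ with respect to $N(0,I_m)$. Suppose that each $f_i$ is as in Lemma 2(iv), and that at most $m/(16L^4)$ of them differ from 1. Then $(W_i)$ can be coupled with a standard normal sample so that $E\,d\le n^{-1/2}$.*

PROOF. Let $u'$ be an independent copy of $u$, and put $\rho=\langle u,u'\rangle$. By Lemma 2(iv), the likelihood ratio of the unconditional law of the sample has second moment at most $Ee^{m\rho^2/4}$. The even moments of $\sqrt m\rho$ do not exceed those of $N(0,1)$, so this is at most $\sqrt2$. The relative entropy is therefore at most $\log\sqrt2$, and (F2) applies. ∎

DEFINITION. Let $\mathscr T$ be a finite rooted tree with fewer than $k$ edges, oriented away from the root. Choose a uniformly random orthonormal system $(u_e)$ in $R^k$, with one vector for each edge.

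Start the chain at the root and run it along the edges, the branches at each vertex being independent given its state. If $o_e$ is the output on $e$, form
$$\sum_e(o_e-b)u_e+G,$$
where $G$ is an independent standard normal vector in the orthogonal complement of the $u_e$. A *$\mathscr T$-sample* consists of $n$ independent repetitions of this procedure, all with the same system $(u_e)$.

LEMMA 4. *Fix $\mathscr T$, let $k\to\infty$ with $k\le n\le\Lambda k$, and let $Z$ be a $\mathscr T$-sample.*

(i) *$Z$ can be coupled with a standard normal sample $W$ so that $d(Z,W)\le\eta+o_P(1)$.*

(ii) *Suppose $(1-\kappa\eta)^R\le2e^{-H}$, and let $\mathscr T'$ be the part of $\mathscr T$ within distance $R$ of the root. Then $Z$ can be coupled with a $\mathscr T'$-sample $Z'$, having the same vectors $u_e$ on $\mathscr T'$, so that $d(Z,Z')=o_P(1)$.*

PROOF. We first show how to remove a terminal edge $e$ whose initial vertex is critical with probability at most $2e^{-H}$.

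Condition on the vectors of all the other edges, and on the states and outputs on the remaining tree, in all $n$ repetitions. Then $u_e$ is uniform on the sphere of a subspace of dimension $m$, and $m\ge k/2$ for large $k$. The projections of the observations on this subspace have the form considered in Lemma 3.

With probability tending to 1, at most $3e^{-H}n$ repetitions are critical at the initial vertex of $e$. By (3) this number is at most $m/(16L^4)$. So we can replace the projections by a conditionally standard normal sample, changing an expected fraction $o(1)$ of the observations. On the exceptional event we use an independent normal sample. The result is exactly a sample for the smaller tree, with the remaining vectors unchanged.

Assertion (ii) follows by finitely many such removals, using Lemma 2(ii).

For (i), first regenerate the repetitions with $l_0\le\eta$, starting them dead. This changes a fraction at most $\eta+o_P(1)$ of the observations. By Lemma 2(iii), every vertex is now critical with probability at most $2e^{-H}$. The removal argument did not depend on the law of the initial state, so all edges can be removed in turn. What remains is a standard normal sample. ∎

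## 5. The lower bound.

THEOREM 2. *Let $\Lambda\ge1$, $0<\delta\le\varepsilon\le1$, $K<\infty$ and $0<\beta<1$. There is a $k_0$, depending on these numbers, such that the following holds for $k\ge k_0$ and $k\le n\le\Lambda k$. If an estimator $T$ in the normal model satisfies*
$$\Pr\nolimits_\theta\{|T(X)-\theta|\le K\}\ge\beta\qquad\text{for all }\theta\in R^k,$$
*then for some $\theta$*
$$\Pr\nolimits_\theta\Big\{s_T(X;\varepsilon,\delta)>\frac{\sqrt{\varepsilon\delta}}{1000\log(2\Lambda\varepsilon/\delta)}\Big\}>1-\beta .$$

PROOF. The displayed threshold is smaller than $b$. If the theorem fails, there is therefore a sequence of dimensions $k\to\infty$, with estimators as in the hypothesis, such that
$$\Pr\nolimits_\theta\{s_T(X;\varepsilon,\delta)\le b\}\ge\beta\qquad\text{for all }\theta. \tag{4}$$
Put $K'=K+4/\delta$. Fix $R$ so large that $(1-\kappa\eta)^R\le2e^{-H}$ and $K'2^{-R/2}\le b/10$.

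*Two neighboring samples.* In the infinite tree with all degrees 3, take adjacent vertices 0 and 1. Let $\mathscr T_i$ be the ball of radius $R$ about $i$, and let $\mathscr T=\mathscr T_0\cup\mathscr T_1$. Attach a uniformly random orthonormal system to the edges of $\mathscr T$, with the convention that reversing an edge changes the sign of its vector. (This is the usual way of placing a tree in Hilbert space; compare Haagerup (1979).) Let $u$ be the vector of the edge from 0 to 1.

With this system, let $Z_i$ be a $\mathscr T$-sample rooted at $i$. By Lemma 2(i) and (ii), in each repetition we can couple the two steps across the middle edge so that, with probability at least $1-\delta/2$, they give the same levels at 0 and 1 and opposite outputs.

Every other edge has the same orientation from both roots. On this event we may therefore use the same outputs on those edges, and the same $G$. The two coefficients of $u$ are $o-b$ and $o+b$. Consequently
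$$d(Z_0,\,Z_1-2bu)\le\delta/2+o_P(1).$$

By Lemma 4 we may adjoin $\mathscr T_i$-samples $Z_i'$ rooted at $i$, and a standard normal sample $W$, with
$$d(Z_i,Z_i')=o_P(1),\qquad d(Z_0,W)\le\eta+o_P(1).$$

Let $\theta_0$ be independent of all this and uniform on a cube. Take the cube so large that a translation of length $2b$ changes this law by at most $1/k$ in total variation. Put
$$\theta_1=\theta_0-2bu,\qquad Y_i=\theta_i+Z_i',\qquad X=\theta_0+W.$$
Then $d(Y_0,Y_1)\le\delta/2+o_P(1)$, and both $Y_i$ lie within $3\varepsilon/4+o_P(1)$ of $X$.

*The consequence of small sensitivity.* Given $\theta_0$, the sample $X$ has law $\Phi_{\theta_0}^n$. By (F2), (4) and the hypothesis, it lies within $o_P(1)$ of a sample $x$ with $s_T(x;\varepsilon,\delta)\le b$. It also lies within $o_P(1)$ of a sample $x'$ with $|T(x')-\theta_0|\le K$.

With probability tending to 1, the samples $x',Y_0,Y_1$ are all in the $\varepsilon$-ball about $x$, and $d(Y_0,Y_1)\le\delta$. On this event $|T(Y_0)-T(Y_1)|\le b$. Moreover, by (F1), each $Y_i$ is reached from $x'$ within the ball in at most $3/\delta$ steps of length at most $\delta$. Hence $|T(Y_i)-\theta_i|\le K'$.

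Let $D_i=T(Y_i)-\theta_i$ when this vector has norm at most $K'$, and $D_i=0$ otherwise. We have shown that, with probability tending to 1,
$$|D_1-D_0-2bu|\le b. \tag{5}$$

*The consequence of symmetry.* Orient the edges on the side of 0 toward 0, and those on the side of 1 away from 1. On each side there are $2^r$ edges of generation $r$, for $r=1,\dots,R$. Put
$$v=u+\sum_{r=1}^R2^{-r}\sum_{e\text{ of generation }r}u_e .$$
This is a unit flow through the middle edge. We have $\langle u,v\rangle=1$ and $|v|^2\le3$. Since the $D_i$ are bounded, (5) gives
$$E\langle D_1-D_0,v\rangle\ge(2-\sqrt3)b-o(1). \tag{6}$$

Now orient $\mathscr T_0$ away from 0. The joint law of $\theta_0$, $Z_0'$ and $(u_e)_{e\in\mathscr T_0}$ is unchanged when the $u_e$ are permuted by an automorphism of $\mathscr T_0$. So $E\langle D_0,u_e\rangle$ depends only on the distance of $e$ from 0.

At each such distance the coefficients of $v$ add up to zero, because the branch through 1 contributes $1$ and the other two together contribute $-1$. The part of $v$ outside $\mathscr T_0$ has norm $2^{-R/2}$. Therefore
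$$|E\langle D_0,v\rangle|\le K'2^{-R/2}\le b/10.$$

The same argument applies to $D_1$ up to an error $o(1)$. Indeed, replacing $\theta_1$ by $\theta_0$ changes its joint law with $Z_1'$ and the vectors $u_e$ by at most $1/k$ in total variation. The left side of (6) is thus at most $b/5+o(1)$. As $2-\sqrt3>\frac15$, this is a contradiction. ∎

## 6. Estimators for very large samples.

We now show that a logarithmic dependence on $\Lambda$ cannot be removed from Theorem 2. The first ingredient is a special case of a theorem of Kalton (1978), whose short proof we include.

LEMMA 5. *Let $t:R^k\to R$ be continuous, with $t(\lambda v)=\lambda t(v)$ for real $\lambda$ and*
$$|t(u+v)-t(u)-t(v)|\le\alpha(|u|+|v|).$$
*Then there is an $m\in R^k$ with $|t(v)-\langle m,v\rangle|\le4\alpha|v|$ for all $v$.*

PROOF. By the Hahn–Banach theorem and oddness, the uniform distance on the unit sphere from $t$ to the linear functions is $\sup Et(V)$, taken over random unit vectors $V$ with mean zero. Let $S_j$ be a sum of $2^j$ independent copies of $V$, and put $t_j=2^{-j}Et(S_j)$. Since $E|S_j|\le2^{j/2}$, we have $|t_{j+1}-t_j|\le\alpha2^{-j/2}$ and $t_j\to0$. Hence $|t_0|\le4\alpha$. ∎

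THEOREM 3. *In the normal model let $\varepsilon\le\varepsilon_0$, let $J\ge1$ be an integer, and let $n\ge C4^Jk/\varepsilon^2$. There is an estimator $T$ such that for every $\theta$, with probability at least $1-e^{-c\varepsilon^2n}$,*
$$|T(y)-\theta|\le C\varepsilon\sqrt{\log(1/\varepsilon)}\qquad\text{whenever }d(X,y)\le\varepsilon,$$
*and*
$$s_T(X;\varepsilon,\delta)\le C\sqrt{\log(J/\varepsilon)}\,\Big(\delta+\sqrt{\varepsilon\delta/J}\Big)\qquad\text{for all }\delta\le\varepsilon .$$

The idea is to cut the data distribution down to twice a normal distribution. For a discrete distribution this makes sense only at a limited resolution, and we average over $J$ resolutions. The averaging resembles the argument for the strong regularity lemma (Alon, Fischer, Krivelevich and Szegedy (2000)).

PROOF. Put $\gamma=\varepsilon/J$ and $M=1+\sqrt{2\log(1/\gamma)}$. Throughout, $B$ denotes a half-space, open or closed. Let $\mathscr A_0=\{\emptyset,R^k\}$ and
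$$\mathscr A_{j+1}=\{(A'\cap B)\cup(A\setminus B):\ A,A'\in\mathscr A_j,\ B\text{ a half-space}\}.$$
These classes increase, and $\mathscr A_1$ contains the half-spaces.

Call $\theta$ *admissible* for $y$ if $|P_y(A)-\Phi_\theta(A)|\le2\varepsilon$ for all $A\in\mathscr A_J$. Let $\mathscr N$ be the set of samples with an admissible parameter. By (2), parameters admissible for samples at distance at most $\gamma$ differ by at most $C\varepsilon$. Call $(y,\vartheta)$ a *regular pair* if $\vartheta$ is within $\sqrt\varepsilon$ of a parameter admissible for $y$.

By the Schwarz inequality, for every Borel set $E$,
$$|\Phi_\vartheta(E)-\Phi_{\vartheta'}(E)|\le2|\vartheta-\vartheta'|\,\Phi_{\vartheta}(E)^{1/2}\qquad(|\vartheta-\vartheta'|\le1). \tag{7}$$

*The reduced measure.* For a regular pair put $\sigma=P_y-2\Phi_\vartheta$. By (7), for $A\in\mathscr A_J$,
$$\sigma(A)\le2\varepsilon+2\sqrt{\varepsilon\Phi_\vartheta(A)}-\Phi_\vartheta(A)\le4\varepsilon-\tfrac12\Phi_\vartheta(A). \tag{8}$$
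Let $\sigma_j=\sup_{A\in\mathscr A_j}\sigma(A)$. For $0\le j<J$ choose $A_j\in\mathscr A_j$ with $\sigma(A_j)\ge\max(0,\sigma_j-\gamma)$. By (8), $\Phi_\vartheta(A_j)\le8\varepsilon$. By telescoping, the numbers $q_j=\sigma_{j+1}-\sigma(A_j)$ have average at most $5\gamma$.

Define the nonnegative measure
$$w=\frac1J\sum_{j<J}\big(P_y|_{A_j^c}+2\Phi_\vartheta|_{A_j}\big)=P_y-\frac1J\sum_{j<J}\sigma|_{A_j}.$$
Its mass lies between $1-4\varepsilon$ and 1. The sets $A_j\cup B$, $A_j\cap B$ and $A_j\setminus B$ belong to $\mathscr A_{j+1}$. Hence $\sigma(B\setminus A_j)\le q_j$ and $|\sigma(A_j\cap B)|\le4\varepsilon$, so that
$$w(B)\le2\Phi_\vartheta(B)+5\gamma,\qquad|w(B)-P_y(B)|\le4\varepsilon. \tag{9}$$

Let $(y',\vartheta')$ be another regular pair with $d(y,y')\le\gamma$, and mark its objects with primes. Then $|\vartheta-\vartheta'|\le1$. Since $(A_j'\cap B)\cup(A_j\setminus B)\in\mathscr A_{j+1}$,
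$$\sigma(A_j'\cap B)-\sigma(A_j\cap B)\le q_j.$$
Using (7) and $\Phi_{\vartheta'}(A_j')\le8\varepsilon$, we obtain
$$\begin{aligned}w(B)-w'(B)&\le\frac1J\sum_{j<J}\Big[q_j+(P_y-P_{y'})(B\setminus A_j')+2(\Phi_\vartheta-\Phi_{\vartheta'})(A_j'\cap B)\Big]\\&\le6\gamma+C\varepsilon^{1/4}|\vartheta-\vartheta'|\,\Phi_{\vartheta'}(B)^{1/4}.\end{aligned} \tag{10}$$
The same holds with the two pairs interchanged.

*An approximate mean.* Let $\psi(r)=\max(-M,\min(r,M))$. For unit vectors $v$ put
$$t(v)=\int\psi(\langle v,z-\vartheta\rangle)\,w(dz),$$
and extend $t$ homogeneously. The integrand of $t(u+v)-t(u)-t(v)$ is bounded by $2M(|u|+|v|)$. It vanishes outside six half-spaces, each of $w$-measure at most $7\gamma$ by (9). So Lemma 5 provides a vector $m$ with $|t(v)-\langle m,v\rangle|\le CM\gamma|v|$. Put $\Psi(y,\vartheta)=\vartheta+m$.

For two pairs as above and $|v|=1$,
$$t'(v)-t(v)=\int\big[\psi(\langle v,z-\vartheta'\rangle)-\psi(\langle v,z-\vartheta\rangle)\big]\,dw+\int\psi(\langle v,z-\vartheta'\rangle)\,d(w'-w).$$
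The first integrand is bounded by $|\vartheta-\vartheta'|$. It equals $\langle v,\vartheta-\vartheta'\rangle$ where $|\langle v,z-\vartheta\rangle|\le M-1$, and this set has $w$-measure at least $1-C\varepsilon$.

To bound the second integral, apply (10) to the half-spaces $\{\pm\langle v,z-\vartheta'\rangle>r\}$ and integrate over $0<r<M$. This gives $12M\gamma+C\varepsilon^{1/4}|\vartheta-\vartheta'|$. For $\varepsilon_0$ small enough it follows that
$$|\Psi(y,\vartheta)-\Psi(y',\vartheta')|\le\tfrac12|\vartheta-\vartheta'|+CM\gamma. \tag{11}$$

If $\vartheta=\theta$ is itself admissible, (9) gives
$$|w(B)-\Phi_\theta(B)|\le\min(6\varepsilon,\ \Phi_\theta(B)+5\gamma).$$
Integrating over half-spaces again, and using $M\gamma\le C\varepsilon\sqrt{\log(1/\varepsilon)}$, we get
$$|\Psi(y,\theta)-\theta|\le C\varepsilon\sqrt{\log(1/\varepsilon)}. \tag{12}$$

*Iteration and smoothing.* For $y\in\mathscr N$, start at an admissible parameter and apply $\Psi(y,\cdot)$ exactly $\lceil\log_2(1/\gamma)\rceil$ times. Call the result $T_1(y)$. By (11) and (12), all iterates stay within $C\varepsilon\sqrt{\log(1/\varepsilon)}\le\sqrt\varepsilon$ of the starting point, so all the pairs that occur are regular. By (11),
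$$|T_1(y)-T_1(y')|\le CM\gamma\qquad(y,y'\in\mathscr N,\ d(y,y')\le\gamma).$$
Lemma 1 now gives a map $T_2$ on $\mathscr N$ with $|T_2-T_1|\le CM\gamma$ and
$$|T_2(y)-T_2(y')|\le CM\sqrt{\gamma\,d(y,y')}\qquad(d(y,y')\le\gamma). \tag{13}$$

*The estimator.* To secure measurability, let $[y]$ result from rounding each observation to a fixed countable grid, with error at most $\varepsilon2^{-J-1}$. Put $T(y)=T_2([y])$ if $[y]\in\mathscr N$, and $T(y)=0$ otherwise. Rounding does not increase $d$.

A set in $\mathscr A_J$ is determined by fewer than $2^J$ half-spaces and $2^J$ binary labels. So rounding changes its normal probability by at most $\varepsilon/2$. By Sauer's lemma, $\mathscr A_J$ has Vapnik–Chervonenkis dimension at most $CkJ2^J$. By (F3), with the stated probability,
$$|P_{[X]}(A)-\Phi_\theta(A)|\le\varepsilon\qquad\text{for all }A\in\mathscr A_J.$$

On this event $\theta$ is admissible for $[y]$ whenever $d(X,y)\le\varepsilon$, and the error bound follows. For $\delta\le\gamma$ the sensitivity bound is (13). For $\delta>\gamma$, use (F1) with steps of $\lfloor\gamma n\rfloor\ge\gamma n/2$ coordinates. This gives $CM\delta$. ∎

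## 7. Consequences and limitations.

DEFINITION. For an integer $\Lambda\ge1$, let $S(\Lambda,\varepsilon,\delta)$ be the infimum of the numbers $\omega$ with the following property. For some $K<\infty$ and all large $k$, there is an estimator based on $n=\Lambda k$ normal observations such that
$$\Pr\nolimits_\theta\{|T(X)-\theta|\le K,\ s_T(X;\varepsilon,\delta)\le\omega\}\ge\tfrac12\qquad\text{for all }\theta\in R^k.$$

COROLLARY 2. *For $\delta\le\varepsilon\le\varepsilon_0$ and $\Lambda\ge C\varepsilon^{-2}$,*
$$\frac{c\sqrt{\varepsilon\delta}}{\log(2\Lambda\varepsilon/\delta)}\ \le\ S(\Lambda,\varepsilon,\delta)\ \le\ C\min\Big\{\sqrt{\varepsilon\delta},\ \sqrt{\log\tfrac1\delta}\,\Big(\delta+\sqrt{\tfrac{\varepsilon\delta}{\log(\varepsilon^2\Lambda)}}\Big)\Big\}.$$
*In particular, let $\varepsilon$ be fixed, let $\delta\to0$, and let $\Lambda\ge C\varepsilon^{-2}$ depend on $\delta$. Then:*

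(i) *$S=\delta^{1/2+o(1)}$ if and only if $\log\Lambda=\delta^{-o(1)}$.*

(ii) *For $S\le\delta^{1-o(1)}$, the condition $\log\Lambda\ge\delta^{-1/2+o(1)}$ is necessary, and $\log\Lambda\ge\delta^{-1}$ is sufficient.*

PROOF. Combine Theorem 2, Corollary 1 and Theorem 3. In the last, take the largest permitted $J$ not exceeding $\lceil\varepsilon/\delta\rceil$. Assertions (i) and (ii) follow from the displayed bounds. ∎

Theorem 2 covers, for example, Tukey's median, minimum distance estimators and filtering procedures, whenever their error is bounded independently of the dimension. Since $s_T\le s_T^\pi$, it holds for the Prokhorov distance as well. The results have the following limits.

(i) The lower bound concerns large dimension and an unbounded parameter space. The tree has more than $2^{1/\delta}$ edges, so the $k_0$ obtained is very large.

(ii) The contamination depends on the sample, as in Hampel's second formalization ($\Pi$-robustness). No lower bound is claimed for independent observations from a fixed distribution close to a normal one.

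(iii) Theorems 1 and 3 are existence statements. The estimators depend on $\varepsilon$ and are not claimed to be equivariant or efficiently computable. Theorem 3 treats gross errors only.

(iv) The gain from additional observations lies, up to the other logarithmic factors above, between $\sqrt{\log\Lambda}$ and $\log\Lambda$. Its exact order remains open.
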